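# Which Constraints Can Pure Dynamic Programming Handle? A Grammar Characterization of Constrained MAP Path Estimation and Trace Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Global constraints make a hidden Markov model (HMM) a better judge of a routine, provided that the best path and the best repair of a trace can still be computed. We determine which constraints on state labels allow this by pure dynamic programming, that is, by non-uniform circuits of max and + gates. Programs of polynomial size exist if and only if the allowed label sequences of each length have polynomial-size binary multiple context-free grammars of bounded fan-out. Up to factors polynomial in the other parameters, the cost is quadratic in the number of states exactly when these sequences have polynomial-size nondeterministic automata, and at most cubic exactly when they have polynomial-size context-free grammars. Every exponent $d\ge2$ can be lowered to $\lfloor d\rfloor$, and every integer from 3 upward is the optimal exponent of a fragment of LTL. The lower bounds need no complexity assumption, and they hold even if the transition matrix is known in advance. We also show that the characterization fails for unrestricted algorithms.

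## 1 Introduction

An automatic rater of human routines should respect the rules that its users care about, and it should say how a failed performance could have passed. Wilson and Philipose [17] met both needs by attaching a temporal constraint to an HMM and searching for the most likely path through a slightly edited trace. Their dynamic program handles a chain of "eventually" conditions on state labels. They left open how general the constraint can be before the problem becomes intractable.

One side of this question is well understood. A sequence model can be combined with a finite automaton [13, 14] or a context-free grammar [2, 11] by the product construction of Bar-Hillel, Perles and Shamir [1]. The construction extends to multiple context-free grammars [6, 16]. On the other side there are hardness results for particular families, such as the fragments of LTL defined by a choice of operators [3]. These results give no necessary condition that applies to arbitrary constraints. They leave room for a cleverer recurrence that handles constraints with no small grammar, or that handles a context-free constraint at the price of a regular one without any small automaton behind it.

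We show that there is no such recurrence among *pure* dynamic programs, which only add and maximize scores [9]. This model contains the Viterbi algorithm, the $k$-edit Viterbi recursion of [17], and the MAP versions of the product constructions. From any pure program we extract a grammar for the constraint. The exponent of the number of states in the program's cost determines the kind of grammar.

The center of the paper is this extraction. It applies to every class of constraints on state labels, whatever notation describes them, and so it answers the question of [17] completely for pure programs. We do not classify constraints for unrestricted algorithms.

## 2 Overview

This section defines the problem, the programs and the grammars, and then states the main theorem. We write $[n]=\{1,\dots,n\}$.

**Models and constraints** An HMM $\lambda=(A,B,\pi)$ has $N$ states, an observation alphabet $O$, transition matrix $A$, emission matrix $B$ and initial distribution $\pi$. Each state has a label in a finite set $\Sigma$, and states may share labels. A *constraint* $C$ is a description, of size $|C|\ge|\Sigma|$, of a set of label sequences. We write $L_n(C)\subseteq\Sigma^n$ for the allowed sequences of length $n$.

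**Definition 1. (Constrained Repair)** *Given $\lambda$, $C$, a trace $y$ of length $T$ and a budget $K$, compute the maximum of $\log p(q,y')$. Here $y'$ ranges over the nonempty traces obtained from $y$ by at most $K$ insertions and deletions, and $q$ ranges over the state paths whose labels satisfy $C$.*

The case $K=0$ is constrained MAP estimation. A minimal repair is found by raising $K$ until the value passes the rating threshold. We collect the parameters other than $N$ in $m=|C|+T+K+|O|$.

**Pure programs** A *program* is a circuit with binary max and + gates and constants from $\mathbb R\cup\{-\infty\}$. Its size is its number of gates. A program for repair reads the logarithms of the entries of $A$, $B$ and $\pi$. It may depend arbitrarily on $C$, $y$, $K$, $O$ and the labelled state set.

**Grammars** For $S\subseteq[n]$, the *boundary* $\partial S$ is the set of $t\in[n-1]$ such that exactly one of $t,t+1$ lies in $S$.

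**Definition 2. (Span Grammar)** *A span grammar of length $n$ is an acyclic grammar in which every symbol $X$ has a nonempty span $S_X\subseteq[n]$. The terminals are the pairs $(t,a)\in[n]\times\Sigma$, with span $\{t\}$, and the start symbol has span $[n]$. A rule is either $X\to Y$ with $S_X=S_Y$, or $X\to YZ$ with $S_X$ the disjoint union of $S_Y$ and $S_Z$. The width of a rule is the size of the union of the boundaries of its symbols' spans.*

A derivation from $X$ assigns a letter to each position of $S_X$, so the start symbol generates a subset of $\Sigma^n$. The size $|G|$ of a grammar $G$ is its number of rules, and its width is the largest width of a rule. Apart from the width, this is a smooth decomposable circuit in the sense of [7].

A *binary multiple context-free grammar (MCFG) of fan-out $f$* [16] has nonterminals that derive tuples of at most $f$ strings. Each rule either produces a letter or the empty string, or builds a tuple by concatenating the components of one or two nonterminals, using each component once.

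**Theorem 1. (Characterization)** *Let $\mathcal C$ be any class of constraints and let $d\ge2$ be real. The following are equivalent, where the polynomials may depend on $\mathcal C$ and $d$.*

*(a) Constrained repair for $\mathcal C$ has programs of size $\mathrm{poly}(m)\,N^d$.*

*(b) The case $K=0$ has programs of size $\mathrm{poly}(m)\,N^d$ that may also depend on $A$ and $\pi$, and whose additive error has some finite bound independent of $B$.*

*(c) For $C\in\mathcal C$ and $n\ge1$, the set $L_n(C)$ has a span grammar of width at most $\lfloor d\rfloor$ and size $\mathrm{poly}(|C|+n)$.*

*Moreover, these conditions hold*

- *for $2\le d<3$ if and only if the sets $L_n(C)$ have polynomial-size nondeterministic finite automata;*
- *for $3\le d<4$ if and only if they have polynomial-size context-free grammars;*
- *for some $d$ if and only if they have polynomial-size binary MCFGs of bounded fan-out.*

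Clearly (a) implies (b). The rest needs two pieces of machinery.

1. A method that turns a grammar into a program, with a description of the grammars of small width (Section 3).
2. A method that turns a program into a grammar (Sections 4 and 5).

## 3 Trace Repair for Grammar Constraints

A *trellis* of length $n$ and height $N$ has layers $0,\dots,n$. Layers $0$ and $n$ have one node each, and the others have $N$ nodes. For every letter $a$, node $i$ of layer $t-1$ and node $j$ of layer $t$, there is an arc labelled $a$ with weight $x_{t,a}(i,j)$. For $L\subseteq\Sigma^n$, let $V_L(x)$ be the largest weight of a path from layer $0$ to layer $n$ that spells a word of $L$.

### 3.1 The Product Algorithm

Table 1 gives the classical product construction [1, 16] in our notation. The index $\beta$ of $\delta_X$ chooses a node in each layer of $\partial S_X$. Superfluous coordinates of an index are ignored.

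| Step | Computation |
|---|---|
| **Initialization** | $\delta_{(t,a)}(\beta)=x_{t,a}(\beta_{t-1},\beta_t)$, where $\beta_0,\beta_n$ are the end nodes |
| **Iteration** | $\delta_X(\beta)$ is the maximum of $\delta_Y(\beta)$ over rules $X\to Y$, and of $\delta_Y(\gamma)+\delta_Z(\gamma)$ over rules $X\to YZ$ and extensions $\gamma$ of $\beta$ to $\partial S_Y\cup\partial S_Z$ |
| **Termination** | Return the single entry of the start symbol |
| **Backtracking** | Follow the maximizing choices down to the arcs |

Table 1: The Product Algorithm for Span Grammars

Define
$$\mathrm{cost}_N(G)=\sum_{\text{rules }\rho\text{ of }G}N^{\mathrm{width}(\rho)}.$$

**Lemma 1. (Soundness)** *If $G$ generates $L$, then Table 1 computes $V_L$ with at most $2\,\mathrm{cost}_N(G)$ gates.*

*Proof.* Consider choices of one arc for each position of $S_X$ such that arcs at consecutive positions meet, the boundary nodes are given by $\beta$, and the letters are derivable from $X$. We claim that $\delta_X(\beta)$ is the best weight of such a choice. In a rule $X\to YZ$, the arcs of $Y$ meet those of $Z$ exactly in the layers $\partial S_Y\cap\partial S_Z$. The remaining layers of $\partial S_Y\cup\partial S_Z$ form $\partial S_X$. The claim follows by induction. Each rule uses at most one addition and one maximization for each choice of its boundary nodes. □

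*Proof that (c) implies (a).* For each length $n\le T+K$, we build a trellis of height $N'=N(T+1)(K+1)$. A node $(q,u,e)$ records the current state, the number of original observations consumed, and the number of edits made. The arc from $(q,u,e)$ to $(q',u',e')$ that carries the label of $q'$ has weight

- $\log A_{qq'}+\max_o\log B_{q'o}$ if $u'=u$ and $e'=e+1$, which is an insertion;
- $\log A_{qq'}+\log B_{q'y_{u'}}$ if $u'>u$ and $e'=e+u'-u-1$, which keeps $y_{u'}$ and deletes the skipped observations.

All other arcs have weight $-\infty$. The source has $u=e=0$ and uses $\pi$ in place of $A$. The sink merges the nodes with $e+T-u\le K$, and parallel arcs with the same label are merged by maximization.

The repair value is the maximum over $n$ of $V_{L_n(C)}$. By Lemma 1 it takes $\mathrm{poly}(m)\,N^{\lfloor d\rfloor}$ gates. □

The same construction handles hidden semi-Markov models if each node also records the remaining duration of the current stay, which is at most $n$.

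### 3.2 Grammars of Small Width

The next lemma gives the last part of Theorem 1.

**Lemma 2. (Levels)** *For subsets of $\Sigma^n$, up to a change in size that is polynomial in the size, $n$ and $|\Sigma|$:*

1. *span grammars of width at most 2 are equivalent to nondeterministic finite automata;*
2. *span grammars of width at most 3 are equivalent to context-free grammars;*
3. *span grammars of bounded width are equivalent to binary MCFGs of bounded fan-out.*

*Proof.* Given a binary MCFG of fan-out $f$, index each nonterminal by the disjoint intervals of $[n]$ that its components occupy. This multiplies the size by $(n+1)^{O(f)}$. Delete unproductive symbols, erase symbols with empty span, and contract cycles of unary rules. The result is a span grammar of width at most $4f$. For a context-free grammar in Chomsky form, each binary rule joins two adjacent intervals, so the width is at most 3. For an automaton, take one symbol of span $[t]$ for each time $t$ and state. This gives width at most 2.

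Conversely, a span with at most $k$ boundary points has at most $k/2+1$ maximal intervals. Taking these intervals as components turns a span grammar into an MCFG. This proves part 3.

For parts 1 and 2, assume $n\ge2$ and that every symbol occurs in some complete derivation. We first re-root the grammar at position $n$. For each symbol $X$ add a symbol $\bar X$ with span $[n]\setminus S_X$. For each rule $X\to Y$ add $\bar Y\to\bar X$. For each rule $X\to YZ$ add $\bar Y\to\bar XZ$ and $\bar Z\to\bar XY$. Erase the symbols with empty span. Then $\bar X$ derives exactly the assignments that complete $X$ to a full derivation.

Add a new start symbol with a rule to $\overline{(n,a)}\,(n,a)$ for each terminal $(n,a)$, and discard what it cannot reach. Complementary sets have equal boundaries, so the width does not increase. Every span now lies in $[n-1]$, except those of the start symbol and the terminals $(n,a)$.

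Suppose the width is at most 2. Then all spans are intervals. A rule that joins $(i,j]$ to $(j,l]$ with $l<n$ has three boundary points unless $i=0$. So only prefixes have binary rules, and every other span is a single position. Take the symbols with prefix spans as the states of an automaton. Unary rules give empty moves, and a rule $X\to YZ$ with $Y$ a prefix gives moves from $Y$ to $X$ on the letters that $Z$ derives. A new initial state moves to $(1,a)$ on $a$, and the start symbol accepts.

Suppose the width is at most 3. A span that is not an interval must have the form $S_X=[1,i]\cup(j,l]$ with $i<j<l<n$. A rule that mentions such an $X$ has no boundary points besides $i,j,l$. Hence a binary rule for $X$ splits it into its two intervals, and a binary rule that uses $X$ joins it to a symbol of span $(i,j]$. Replace each rule of the second kind by ternary rules, one for each binary rule reachable from $X$ through unary rules. Only intervals remain in use. Ordering the right-hand sides by position gives a context-free grammar of at most quadratic size. □

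## 4 Grammars from Programs for Trellises

We now go in the other direction, beginning with programs that read every arc weight as an input.

A *parse* of a node of a program is a tree that follows one argument of each max gate and both arguments of each + gate. It *produces* the multiset of variables at its leaves. A parse with no node specified is a parse of the output. The following normal form is essentially due to Jerrum and Snir [8].

**Lemma 3. (Normal Form)** *Let the variables be divided into $n\ge2$ blocks. Let $P$ be a nonempty family of sets, each with exactly one variable from every block. Suppose a program of size $s$ computes a function $F$ such that, for every vector $x$ of negative reals,*
$$\lim_{R\to\infty}F(Rx)/R=\max_{p\in P}\sum_{e\in p}x_e .$$
*Then some program of size at most $s$, without constants, produces exactly $P$, and each of its nodes occurs in a parse. Each node $g$ has a nonempty span $S_g\subseteq[n]$ such that every parse of $g$ produces exactly one variable from each block in $S_g$ and no others.*

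*Proof.* Eliminate the constants $-\infty$ by propagation and replace the finite constants by 0. By induction on the gates, the new program computes the limit. Its value is the largest sum over the multisets it produces.

Call the least cardinality of a multiset produced by a node its *degree*. At each max gate whose arguments have different degrees, keep only the argument of smaller degree. By induction, each node now produces exactly those of its former multisets that had least cardinality. Let $P'$ be the family produced at the output.

Evaluate the limit at $x=-\mathbf 1+\varepsilon z$, for arbitrary $z$ and all small $\varepsilon>0$. This shows that the output has degree $n$, and that $z$ has the same maximum over $P'$ as over $P$. So the incidence vectors of $P'$ and $P$ have the same convex hull. This hull lies in the unit cube, so all its integer points are vertices. Hence $P'=P$.

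Remove the nodes of degree 0, which compute the constant 0, and the nodes that do not lead to the output. Every remaining node $g$ occurs in a parse. Replacing its subtree by any other parse of $g$ again produces a member of $P$. So all parses of $g$ fill exactly the blocks that the rest of the parse leaves empty. □

Suppose each variable of block $t$ carries a letter $a$, and read it as the terminal $(t,a)$. A program in normal form is then a span grammar with at most $2s$ rules: one for each + gate and two for each max gate. This grammar may be very wide. The point is that a random choice of hidden path lets us discard the wide rules without losing any word.

**Theorem 2. (Optimality of the Product)** *Let $n\ge2$, $N\ge1$ and $\emptyset\ne L\subseteq\Sigma^n$. Let $\Gamma$ be the least value of $\mathrm{cost}_N(G)$ over span grammars $G$ for $L$. The smallest program computing $V_L$ on the trellis of height $N$ has size between $\Gamma/2$ and $2\Gamma$. The lower bound needs correctness only for negative weights.*

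*Proof.* Lemma 1 gives the upper bound. For the lower bound, take a program of size $s$ and apply Lemma 3, with $P$ the set of paths that spell words of $L$.

Let $t\in\partial S_g$. All parses that use $g$ pass through the same node of layer $t$, because the part below $g$ in one parse and the remainder of another must together form a path.

Choose a uniformly random node $\sigma_t$ in each layer, independently. Keep a rule if it is used in a parse of some path through all the nodes $\sigma_t$. Every $w\in L$ labels such a path, so the kept rules generate all of $L$. They generate nothing else, since they are rules of the program.

A rule of width $k$ fixes the nodes in $k$ layers, so it is kept with probability at most $N^{-k}$. Its expected contribution to the cost is therefore at most 1. For some $\sigma$, the kept grammar has cost at most $2s$. □

The closest earlier result is that of Komarath, Pandey and Rahul [10], building on [8]. They bound the number of monomials that one gate can serve, and deduce that the homomorphism polynomial of a fixed graph of treewidth $k$ has monotone complexity $\Theta(N^{k+1})$. Our boundary count is the same idea. The difference is that a constraint comes with no graph to decompose, and its exponentially many words may all be decomposed differently. Restricting to one hidden path recovers a single small grammar for all of them.

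## 5 Grammars from Programs for HMMs

An HMM uses the same transition matrix at every step, and a rater learns this matrix once and may preprocess it. Only the emission scores then vary. They belong to nodes of the trellis rather than to arcs, so a gate no longer determines the states on its boundary. We overcome this with a transition graph that is dense but has no large complete bipartite subgraph. Such graphs were used to count gates in Boolean sums by Mehlhorn [12] and Pippenger [15].

Let $M$ be large and put $c=3\log_2M$. Fix a directed graph $H$ on $[M]$, with loops allowed, such that:

- every out-degree is at least $M/3$;
- there are no sets $U,V$ with $|U|,|V|>c$ for which every pair in $U\times V$ is an arc.

A uniformly random graph has both properties with probability tending to 1. The first follows from the Chernoff bound. The second fails with probability at most $M^{2h}2^{-h^2}$, where $h=\lfloor c\rfloor+1$.

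Our HMM has the states $(a,i)\in\Sigma\times[M]$, where $(a,i)$ has label $a$. It starts uniformly. From $(a,i)$ it moves to a uniform letter and a uniform out-neighbor of $i$. Thus $A$ and $\pi$ depend only on $\Sigma$ and $M$. We take $O=[n+1]$ and the trace $y=1,2,\dots,n$.

**Lemma 4. (Extraction)** *Let $n\ge2$, $k\ge1$ and $\emptyset\ne L\subseteq\Sigma^n$. Suppose a program of size $s$ reads $\log B$ and computes, with bounded additive error, the MAP value of this HMM and trace under the constraint $L$. If*
$$2s<\left(\frac{M}{3c}\right)^{k+1},$$
*then $L$ has a span grammar of width at most $k$ and size at most $2(k+1)|\Sigma|^ks$.*

*Proof.* Take negative variables $b_t(a,i)$ and a large $R$. Let state $(a,i)$ emit $t\in[n]$ with probability $\exp(Rb_t(a,i))$, and emit $n+1$ with the remaining probability. The logarithms of these remainders tend to 0, so replacing them by 0 changes the output by $o(1)$. The initial and transition probabilities of any possible path contribute a bounded amount.

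Lemma 3 therefore applies. Block $t$ consists of the variables $b_t(\cdot,\cdot)$, and $P$ consists of the pairs $(w,v)$ with $w\in L$ and $v=(v_1,\dots,v_n)$ a walk in $H$. We work with the normal form and view it as a grammar.

*Step 1: ownership.* For $t\in S_g$, let $U_g(t)$ be the set of values of $v_t$ in the parses of $g$. Call each pair $\{t,t+1\}\subseteq[n]$ a *link*. Say that $g$ *owns* a link if both its ends lie in $S_g$, or if exactly one end $t$ does and $|U_g(t)|>c$. Ownership has two properties.

(i) A gate owns every link that one of its arguments owns. Indeed, spans and the sets $U(t)$ can only grow from an argument to its gate.

(ii) The two arguments $g,h$ of a + gate own no common link. Such a link would have one end $t\in S_g$ and the other end $t'\in S_h$, with $|U_g(t)|,|U_h(t')|>c$. Any two values from these sets occur together in a member of $P$, which contradicts the choice of $H$.

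*Step 2: pins.* Call a position $t$ a *pin* of $g$ in either of two cases:

- $t\in S_g$, and $g$ does not own some link at $t$;
- $t\notin S_g$, and $g$ owns some link at $t$.

If $t$ is a pin of $g$, then $v_t$ takes at most $c$ values over all parses that use $g$. In the first case this holds because $|U_g(t)|\le c$. In the second case the other end $t'$ of the link has $|U_g(t')|>c$. By exchanging parses of $g$, every value of $v_t$ is joined to every member of $U_g(t')$, in the direction of time. The choice of $H$ leaves at most $c$ such values.

The *pins of a rule* are the pins of all its symbols.

*Step 3: a random walk.* Let $\sigma$ be a random walk on $H$ with $n$ vertices and a uniform start. Keep a rule if it is used in a parse of $(w,\sigma)$ for some $w\in L$. As in Theorem 2, the kept rules generate exactly $L$.

Given the past, each value of $\sigma_t$ has probability at most $3/M$. By Step 2, a rule with more than $k$ pins is kept with probability at most $(3c/M)^{k+1}$. There are at most $2s$ rules, so we can fix $\sigma$ such that every kept rule has at most $k$ pins.

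*Step 4: shifting the spans.* One pin may account for two boundary points, so the width could still exceed $k$. We correct this by moving each letter to the link on its left. Put
$$S'_g=\{t\ge2: g\text{ owns }\{t-1,t\}\}\cup(S_g\cap\{1\}),\qquad \Delta_g=S_g\,\triangle\,S'_g .$$
If $t$ is not a pin of $g$, then the statements $t\in S'_g$, $t\in S_g$ and (for $t<n$) $t+1\in S'_g$ are equivalent. Hence both $\Delta_g$ and $\partial S'_g$ consist of pins of $g$.

The output has shifted span $[n]$. An input at position $t$ owns no link, so its shifted span is $\{1\}$ if $t=1$ and empty otherwise. By (i) and (ii), the shifted spans on the right of a rule are disjoint subsets of the one on the left. Say that the rule *emits* the remaining positions of the left side.

If a rule for $g$ emits $t$, then $t\ge2$, and the link $\{t-1,t\}$ is owned by $g$ but by no symbol on the right. An end of this link outside $S_g$ is a pin of $g$. An end inside $S_g$ lies in the span of a symbol on the right, and is a pin of that symbol. So both $t-1$ and $t$ are pins of the rule.

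*Step 5: the new grammar.* Its symbols are the pairs $(g,\alpha)$ with $\alpha:\Delta_g\to\Sigma$, and $(g,\alpha)$ has span $S'_g$. For an input $g=b_1(a,i)$, the only such symbol is identified with the terminal $(1,a)$. For an input $g=b_t(a,i)$ with $t\ge2$, the symbol $(g,\alpha)$ derives the empty assignment if $\alpha(t)=a$, and nothing otherwise.

For each kept rule with left side $g$, and each assignment $\gamma$ of letters to its pins, make a rule with left side $(g,\gamma|_{\Delta_g})$. Its right side has $(h,\gamma|_{\Delta_h})$ for each $h$ on the old right side, and the terminal $(t,\gamma(t))$ for each emitted $t$.

An old derivation of $w$ gives a new one if we take every $\gamma$ from $w$. Conversely, a new derivation has an underlying old derivation, of some word $w\in L$. The two agree at position 1.

Fix $t\ge2$. The tree nodes with $t\in S_g$ form the path from the root to the leaf at position $t$. Those with $t\in S'_g$ form the path from the root to the unique node whose rule emits $t$. So on the tree path between this leaf and this node, the lower end $g$ of every edge has $t\in\Delta_g$. The same letter is therefore passed along the whole path, and the emitted letter is $w_t$. The new grammar thus generates exactly $L$.

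Finally, delete unproductive symbols, erase symbols with empty span, and break each long rule into at most $k+1$ binary rules. Every span that arises from an old rule is a union of spans on the new right side. By Step 4, its boundary lies among the at most $k$ pins of that rule. So the width is at most $k$, and there are at most $2s|\Sigma|^k(k+1)$ rules. □

*Proof that (b) implies (c).* Let $k=\lfloor d\rfloor$ and $L=L_n(C)$. The cases $n=1$ and $L=\emptyset$ are trivial. Otherwise (b) gives a program for the HMM above of size $s\le\mathrm{poly}(|C|+n)\,(|\Sigma|M)^d$. Since $d<k+1$ and $|\Sigma|\le|C|$, the hypothesis of Lemma 4 holds for some $M$ polynomial in $|C|+n$. The resulting grammar has width at most $k$ and polynomial size. This completes the proof of Theorem 1. □

The necessity of a grammar carries over to the forward algorithm. Consider a circuit of sums, products and nonnegative constants that computes the joint probability of the trace and the constraint to within a bounded factor. Taking logarithms and replacing sums by maxima turns it into a program as in (b).

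## 6 Evaluation

We examine the characterization through three questions.

**Does every exponent occur?** It does, already within LTL. For $u\in\{0,1\}^\ell$, write $u$ forward and backward alternately until there are $r$ blocks. Let $W_{r,\ell}$ be the set of these words, which have length $n=r\ell$. For $r=2$ the constraint asks that a sequence of actions be undone in reverse order. On finite traces, $W_{r,\ell}$ is defined by an LTL formula of size $O(n^2)$: a conjunction of equivalences $\mathsf X^ip\leftrightarrow\mathsf X^jp$ and a condition on the length.

**Theorem 3. (Strict Hierarchy)** *Let $r\ge2$ and $\ell>6$. Then $W_{r,\ell}$ has a span grammar of width at most $r+1$ and size $O(r\ell)$, while every span grammar for it of width at most $r$ has size at least $2^{\ell/6}$. Hence, for fixed $r$, these constraints have repair programs of size $\mathrm{poly}(m)\,N^{r+1}$, and have none of size $\mathrm{poly}(m)\,N^d$ for any $d<r+1$.*

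*Proof.* Call the blocks *rows*, and call the $r$ copies of one bit of $u$ a *column*. For the upper bound, add the positions one at a time, column by column, remembering the current bit. Each row has one frontier between its filled and unfilled parts, which is an end of the row when the row is empty or full. Adjacent rows meet in a common column, so their junction is a boundary point only if it is a frontier. Adding a position moves one of the $r$ frontiers, so the width is at most $r+1$.

The lower bound is a rectangle argument in the style of [5]. A symbol *splits* a column if its span contains some but not all of the column. Two words whose derivations share a symbol agree on each column that it splits, since we can exchange their subtrees. So a symbol that splits at least $\ell/6$ columns serves at most $2^{5\ell/6}$ of the $2^\ell$ words. Such a symbol is a nonterminal, and it suffices to find one in every derivation.

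Descend from the root, always to the child with the larger span, to reach a rule $X\to YZ$ with $n/3<|S_X|\le2n/3$. Suppose $X$ splits fewer than $\ell/6$ columns. Then $S_X$ and its complement each contain more than $\ell/6$ whole columns. Every row thus has a point of $\partial S_X$ in its interior, and these $r$ points use up the width of the rule.

It follows that the part of $S_X$ in each row is one interval, lying wholly in $S_Y$ or wholly in $S_Z$. Both possibilities occur, since both spans are nonempty. Therefore $Y$ splits every whole column of $S_X$. The claim about programs follows from Theorem 1. □

**How good are the known product algorithms?** For a fixed MCFG of fan-out $f$ with at most one nonterminal on each right side, and terminals allowed in all rules, Conrado et al. [6] decide constrained reachability on $\nu$ vertices in time $O(\nu^{2f+1})$. For general $f$, their conditional lower bound has exponent $2f$.

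For pure programs that compute the best weight of an allowed path, the extra factor is necessary. The language $\bigcup_\ell W_{2f,\ell}$ has such a grammar, which grows $f$ equal palindromes together. Take the trellis of height $N$ with $\ell=\lceil6(2f+1)\log_2N\rceil$, which has $\nu=O(N\log N)$ vertices. By Theorem 3, every span grammar for $W_{2f,\ell}$ has cost at least $N^{2f+1}$. By Theorem 2, every program has size $\Omega((\nu/\log\nu)^{2f+1})$.

**Is the restriction to pure programs necessary?** It is. An algorithm that can inspect the best path and then branch is sometimes much stronger.

**Theorem 4. (Limit of the Characterization)** *There is a class of constraints for which repair takes polynomial time, although their allowed sequences, of length $2\ell$, need span grammars of size $2^{\Omega(\ell)}$ at any width.*

*Proof.* Let $\ell$ be large and $h=\lfloor\ell/2000\rfloor$. Choose a $4h\times\ell$ matrix $Q$ over $\mathbb F_2$ in which every set of at least $\ell/289$ columns has rank at least $3h$. By a union bound over column sets and subspaces of codimension $h$, a random matrix fails with probability at most $2^{\ell+4h^2-h\ell/289}<1$. The matrix $Q$ describes the constraint
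$$L=\{uv: u,v\in\{0,1\}^\ell,\ u\ne v\text{ or }Qu=0\}.$$

To repair a trace, build the trellis of Section 3.1 with $n=2\ell$, and treat each middle node separately. Find a best path through that node, and take it if it is allowed. Otherwise it spells $u^*u^*$ with $Qu^*\ne0$. An allowed path that spells $uu$ then has $u\ne u^*$. Replacing its first half by that of the best path gives a path that is at least as good and has unequal halves. So it suffices to find the best path with unequal halves. This takes $2\ell$ Viterbi passes, one for each position and pair of differing bits.

The lower bound adapts the method for read-$k$ branching programs [4]. Let $G$ generate $L$, and take a derivation of $uu$ with $Qu=0$. Repeatedly remove a lowest subtree that still has at least $\ell/8$ leaves. This marks at most 16 nonterminals and divides the positions into at most 17 pieces, each smaller than $\ell/4$. By exchanging subtrees, the words with a derivation that contains all the marked symbols form a product set over the pieces. This product set lies in $L$.

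Each index $t\in[\ell]$ determines the pair of pieces that contain $t$ and $\ell+t$. Some pair is shared by a set $I$ of at least $\ell/289$ indices. The set $J$ of indices with neither copy in those pieces has size at least $\ell/2$.

Now let $z$ range over $\{0,1\}^\ell$, and fix its bits outside $I\cup J$. The pairs $(z_I,z_J)$ for which $zz$ lies in the product set form a rectangle. Since $Qz=0$ throughout the rectangle, both $Q_Iz_I$ and $Q_Jz_J$ are constant on it. Both submatrices have rank at least $3h$, so the rectangle has density at most $2^{-6h}$.

Each product set therefore contains at most $2^{\ell-6h}$ words $zz$, whereas $L$ contains at least $2^{\ell-4h}$. There are at most $(|G|+1)^{16}$ sets of marked symbols, so $(|G|+1)^{16}\ge2^{2h}$. □

## 7 Conclusions

We characterized the constraints on state labels under which pure dynamic programming can estimate MAP paths and repair traces in polynomial size. They are the constraints whose allowed sequences of each length have small binary multiple context-free grammars of bounded fan-out. The exponent of the number of states is given by the width of the grammar, with automata at width 2 and context-free grammars at width 3. The hierarchy is strict within LTL. Allowing edits does not raise the exponent, and knowing the transition matrix in advance does not lower it. Unrestricted algorithms can handle more constraints, and their classification remains open.
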